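\documentclass[12pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\SL}{\mathrm{SL}}
\newcommand{\sm}{\setminus}

\begin{document}

\title{Constructing maximal hierarchical clustering methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Kleinberg's axioms for clustering become compatible when the output is a hierarchy instead of a partition. Kuroda, Dreveton, Grossglauser and Thiran proved that uncountably many of the methods satisfying them are \emph{maximal}, meaning that no clusters can be added to their outputs without violating the axioms. They asked for explicit examples.

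We answer this question. Each of their separation methods, including the classical hierarchy of Apresjan, becomes maximal once the complement of at most one outlier is added to each output. This gives a continuum of maximal methods computable with $O(n^3)$ operations on $n$ points. We also give an explicit rule for ties which makes single linkage maximal. Finally, we attach to every point-to-set linkage a method, in closed form, which agrees with all of its maximal refinements on almost every input.
\end{abstract}

\maketitle

\section{Introduction}

Clustering is often the first analysis applied to a data set, and different algorithms can give very different answers on the same input. There is usually no ground truth with which to decide between them. One way to compare them is to write down properties that a reasonable method should have, and to ask which methods have them.

Kleinberg \cite{K} did this for methods which turn a dissimilarity $d$ on a finite set $X$ into a partition of $X$. He considered three properties:
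\begin{itemize}
\item \emph{Scale invariance}: multiplying $d$ by a positive constant has no effect;
\item \emph{Richness}: every partition is the output for some $d$;
\item \emph{Consistency}: the output survives when dissimilarities are lowered inside its blocks and raised between them.
\end{itemize}

\begin{theorem}[\cite{K}]
If $|X|\ge2$, no such method has all three properties.
\end{theorem}

Hierarchical methods behave differently. When the output records the heights at which clusters merge, suitable axioms single out single linkage \cite{JS,CM10,CM13} or the linkage based methods \cite{AB}. Kuroda, Dreveton, Grossglauser and Thiran \cite{KDGT} discard the heights and keep Kleinberg's own axioms, applying them to every partition contained in the output. They add invariance under relabeling, and call the resulting methods \emph{admissible}. One method \emph{refines} another if on every input it reports all the clusters that the other reports.

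\begin{theorem}[\cite{KDGT}]
If $|X|\ge4$, the admissible methods, ordered by refinement, have no greatest element and have uncountably many maximal elements.
\end{theorem}

Every admissible method is refined by a maximal one, so the maximal methods determine how much structure the axioms allow a method to report. Their existence is proved without exhibiting any of them. The first open question in the conclusion of \cite{KDGT} is to find further admissible methods and, in particular, ``to identify explicit maximal admissible methods.'' That is the purpose of this paper.

\subsection{Overview of our methods and results}
Maximality is a statement about all possible competitors, including those with no finite description. We verify it with \textbf{test spaces}. If a competitor reports a set $C$ which our method omits, we collapse part of $C$ and stretch certain other dissimilarities. Consistency forces the competitor to keep $C$. The test space is chosen so that it must also report a set which overlaps $C$ without being nested with it, and no hierarchy can do both. Collapsing a space to force the output of a method is a device found in \cite{K} and in the uniqueness proofs of Carlsson and M\'emoli \cite{CM13}. The work here is to design methods for which \emph{every} omitted set has a test space.

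Our first construction starts from a separation method, which reports the sets whose points are closer to one another than to the outside. For Apresjan's hierarchy \cite{A} it reads as follows. Let $z$ be the point with the largest total dissimilarity to the others. On $X\sm\{z\}$, draw an arc from $a$ to $w$ whenever $d(a,w)\le d(a,z)$. If this digraph is strongly connected, add the cluster $X\sm\{z\}$. With a simple rule for ties, \textbf{the resulting method is maximal} (Theorem \ref{thm:outlier}). The same construction completes every separation method of \cite{KDGT}, and it shows that there are exactly $2^{2^{\aleph_0}}$ maximal methods.

The second construction can add clusters at every level. Fix a way of measuring the distance from a point to a set. We report $C$ when, for each of its proper subsets, the nearest remaining points all lie in $C$. These \textbf{nearest point methods} are admissible, and an admissible refinement can differ from them only in the presence of ties (Theorem \ref{thm:nearest}). They include single linkage and refinements of the stable clusters of Bryant and Berry \cite{BB}.

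Ties do matter: because of them, single linkage is not maximal. Our third construction resolves them completely, and gives an \textbf{explicit maximal refinement of single linkage} (Theorem \ref{thm:sl}). It uses a finite search on inputs with ties, for which we claim no polynomial bound.

\subsection{Organization of the paper}
Section \ref{sec:prelim} recalls the axioms and the basic examples, and Section \ref{sec:test} defines the test spaces. The three constructions occupy Sections \ref{sec:sep}, \ref{sec:near} and \ref{sec:sl}. Section \ref{sec:disc} discusses what remains open.

\section{Preliminaries}\label{sec:prelim}

Let $X$ be a set of $n\ge4$ points. A \emph{dissimilarity} $d$ assigns a positive number to each unordered pair of distinct points; the triangle inequality is not required. Its extreme values are written $\min d$ and $\max d$. For $x\notin A$ we write $d(x,A)$ for the \emph{vector} $(d(x,a))_{a\in A}$. For disjoint nonempty sets $A$ and $S$ we put
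$$r(A,S)=\min\{d(a,s):a\in A,\ s\in S\}.$$
A set is \emph{$r$-connected} if any two of its points are joined within it by a chain whose steps have dissimilarity at most $r$. We abbreviate $C\sm\{p\}$ and $C\cup\{p\}$ to $C-p$ and $C+p$.

Two sets \emph{cross} if they intersect and neither contains the other. A \emph{hierarchy} is a family of nonempty subsets of $X$, no two of which cross, containing $X$ and all singletons. A \emph{method} $T$ assigns a hierarchy $T(d)$ to each $d$, and the members of $T(d)$ are its \emph{clusters}. When defining a method we always include $X$ and the singletons without mention.

Given a partition $\mathcal C$ of $X$, a \emph{$\mathcal C$-strengthening} of $d$ is a dissimilarity $d'$ with $d'\le d$ inside the blocks and $d'\ge d$ between blocks. For a set $C$, a \emph{$C$-strengthening} is a strengthening for the partition into $C$ and singletons.

\begin{definition}[\cite{KDGT}]
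A method $T$ is \textbf{admissible} if it has the following properties.
\begin{enumerate}
\item \emph{Scale invariance}: $T(\beta d)=T(d)$ for all $\beta>0$.
\item \emph{Richness}: for each partition $\mathcal C$ there is a $d$ with $\mathcal C\subseteq T(d)$.
\item \emph{Consistency}: if $\mathcal C\subseteq T(d)$ is a partition and $d'$ is a $\mathcal C$-strengthening of $d$, then $\mathcal C\subseteq T(d')$.
\item \emph{Permutation invariance}: relabeling the points of the input relabels the output in the same way.
\end{enumerate}
We write $T\sqsubseteq T'$, and say that $T'$ \textbf{refines} $T$, if $T(d)\subseteq T'(d)$ for all $d$. An admissible method is \textbf{maximal} if no other admissible method refines it.
\end{definition}

The union of a chain of admissible methods is admissible, since on any two given inputs it agrees with a member of the chain. By Zorn's lemma, every admissible method has a maximal refinement.

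\begin{example}[Separation methods]\label{ex:sep}
Fix \emph{margins} $\eta_1,\dots,\eta_{n-2}\in(0,1]$. Let $2\le|C|<n$ and $\eta=\eta_{|C|-1}$. The \emph{local} separation method reports $C$ if
$$d(x,y)<\eta\, d(x,z)\quad\text{for all distinct }x,y\in C\text{ and all }z\notin C.$$
The \emph{global} separation method reports $C$ if $d(x,y)<\eta\, r(C,X\sm C)$ for all distinct $x,y\in C$. Both are admissible \cite{KDGT}. The local method with all margins equal to $1$ is Apresjan's hierarchy, and it refines all the others.
\end{example}

\begin{example}[Single linkage]\label{ex:sl}
The method $\SL$ reports the maximal $r$-connected sets, for all $r$. A set $C\ne X$ belongs to $\SL(d)$ if and only if
\begin{equation}\label{eq:sl}
r(A,C\sm A)<r(A,X\sm C)\quad\text{for all }\emptyset\ne A\subsetneq C.
\end{equation}
Necessity is clear. For sufficiency, let $r=r(C,X\sm C)$ be attained at $a\in C$, and let $A$ be the set of points reached from $a$ by steps smaller than $r$. Then $A\subseteq C$, and \eqref{eq:sl} forces $A=C$.
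\end{example}

\section{Test spaces}\label{sec:test}

Two crossing sets have the form $A\cup P$ and $A\cup Q$, where $A,P,Q$ are disjoint and nonempty. The following construction strengthens both at once.

\begin{definition}
Let $0<\varepsilon<\min d$ and $H>\max d$. The \textbf{test space} $d[A;P,Q]$ is the dissimilarity which equals
\begin{itemize}
\item $\varepsilon$ on pairs inside $A$;
\item $d$ on all other pairs inside $A\cup P$ or inside $A\cup Q$;
\item $H$ on the remaining pairs.
\end{itemize}
\end{definition}

\begin{lemma}\label{lem:test}
Let $T'$ be admissible, let $A\cup P\in T'(d)$, and put $e=d[A;P,Q]$. Then $A\cup P\in T'(e)$ and $A\cup Q\notin T'(e)$. In particular, $A\cup Q\notin T(e)$ whenever $T\sqsubseteq T'$.
\end{lemma}

\begin{proof}
The dissimilarity $e$ is an $(A\cup P)$-strengthening of $d$, so consistency gives $A\cup P\in T'(e)$. This set crosses $A\cup Q$.
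\end{proof}

\section{The case of separation methods}\label{sec:sep}

\subsection{Outliers}
Let $B$ be one of the methods of Example \ref{ex:sep}. For positive vectors $u,v$ of length $m\le n-2$, let $u\prec v$ mean that
$$u_i<\eta_m v_i\text{ for all }i\quad\text{(local case)},\qquad \max_iu_i<\eta_m\min_iv_i\quad\text{(global case)}.$$
In both cases $u\prec v$ implies that $u_i<v_i$ for all $i$, and the relation persists when $u$ is lowered or $v$ is raised. For $2\le|C|<n$ we have
\begin{equation}\label{eq:onepoint}
C\in B(d)\iff d(p,C-p)\prec d(z,C-p)\ \text{ for all }p\in C,\ z\notin C.
\end{equation}
In the local case this restates the definition. In the global case the forward implication is clear. For the converse, let $r(C,X\sm C)=d(a,z)$ with $a\in C$, and take for $p$ a point other than $a$ in a farthest pair of $C$.

Put $s(z)=\sum_{x\ne z}d(z,x)$. For $p\ne z$, let $L(z,p)$ be the list of the pairs $(d(z,a),d(p,a))$, $a\notin\{p,z\}$, sorted in increasing order. Tuples and lists are always compared lexicographically.

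\begin{definition}
A nonempty set $A\subsetneq X-z$ \textbf{claims} $z$ if $d(z,A)\prec d(w,A)$ for all $w\notin A+z$. The point $z$ \textbf{outranks} $p$ if
$$\big(s(z),L(z,p)\big)>\big(s(p),L(p,z)\big).$$
It is an \textbf{outlier} if it outranks every other point and no set claims it. We define
$$B^+(d)=B(d)\cup\{X-z: z\text{ is an outlier}\}.$$
\end{definition}

Two points cannot outrank each other, so there is at most one outlier.

\begin{example}
Let $B$ be Apresjan's hierarchy on $\{a,b,p,z\}$, and let
$$d(a,b)=1,\quad d(a,z)=2,\quad d(a,p)=d(b,p)=3,\quad d(b,z)=d(p,z)=5.$$
The only nontrivial cluster of $B$ is $\{a,b\}$. The point $z$ is an outlier, so $B^+$ adds $\{a,b,p\}$. Single linkage reports $\{a,b,z\}$ instead.
\end{example}

\subsection{A maximality theorem}

\begin{theorem}\label{thm:outlier}
For every local or global separation method $B$, the method $B^+$ is admissible and maximal. If the margins are all equal, $B^+(d)$ can be computed with $O(n^3)$ arithmetic operations and comparisons.
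\end{theorem}

\begin{proof}
\textbf{Admissibility.} If $C\in B(d)$ crosses $X-z$, then $z\in C$ and $2\le|C|<n$. By \eqref{eq:onepoint}, $C-z$ claims $z$, so $z$ is not an outlier. Hence $B^+(d)$ is a hierarchy. The two invariance properties are clear, and richness is inherited from $B$.

Let $\mathcal C\subseteq B^+(d)$ be a partition and let $d'$ be a $\mathcal C$-strengthening. A block in $B(d)$ stays in $B(d')$, since its defining inequalities are preserved. Any other block is $X-z$ for the outlier $z$. In that case $d'\ge d$ on pairs containing $z$, and $d'\le d$ on all others. A set claiming $z$ for $d'$ would therefore claim it for $d$. Also, for $p\ne z$, no term of
$$s(z)-s(p)=\sum_{a\notin\{p,z\}}\big(d(z,a)-d(p,a)\big)$$
decreases. If the sum is positive for $d'$, then $z$ still outranks $p$. Otherwise the sum is zero for both $d$ and $d'$, none of the dissimilarities in it has changed, and the lists $L(z,p)$ and $L(p,z)$ are as before. So $z$ remains an outlier.

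\smallskip\noindent
\textbf{Maximality.} Suppose that $T'$ is admissible, $B^+\sqsubseteq T'$, and $C\in T'(d)\sm B^+(d)$. Let $\eta_*$ be the least margin. We use test spaces with $\varepsilon<\eta_*\min d$ and $H>n\max d/\eta_*$, and contradict Lemma \ref{lem:test} in each of three cases.

\smallskip\noindent
(1) \emph{Assume $|C|\le n-2$.} By \eqref{eq:onepoint} there are $p\in C$ and $z\notin C$ such that $d(p,A)\not\prec d(z,A)$, where $A=C-p$. Let $e=d[A;\{p\},X\sm C]$. We show that $p$ is an outlier for $e$.

The point $p$ is at dissimilarity $H$ from at least two points, so $s(p)\ge2H$. Every other point has total at most $H+n\max d<2H$. Thus $p$ outranks all other points. Now let $\emptyset\ne A'\subsetneq X-p$.
\begin{itemize}
\item If $A'\not\subseteq A$, then $e(p,A')$ has a coordinate equal to $H$, the largest value of $e$.
\item If $A'\subsetneq A$, then for $w\in A\sm A'$ all coordinates of $e(w,A')$ equal $\varepsilon$, the smallest value of $e$.
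\item If $A'=A$, then $e(p,A)=d(p,A)\not\prec d(z,A)=e(z,A)$.
\end{itemize}
In no case does $A'$ claim $p$. Hence $A\cup(X\sm C)=X-p$ lies in $B^+(e)$, a contradiction.

\smallskip\noindent
(2) \emph{Assume $C=X-z$ and some $A$ claims $z$.} Let $e=d[A;C\sm A,\{z\}]$ and $\eta=\eta_{|A|}$. We check the inequalities of Example \ref{ex:sep} for the set $A+z$. Those with a pair inside $A$ on the left hold because $\varepsilon<\eta\min d$. Those with a pair joining $z$ to the outside on the right hold because $\max d<\eta H$. The rest compare $d(z,A)$ with $d(w,A)$ for $w\notin A+z$, and hold because $A$ claims $z$. Hence $A+z\in B(e)$, a contradiction.

\smallskip\noindent
(3) \emph{Assume $C=X-z$ and $z$ fails to outrank some $p\ne z$.} Let $A=X\sm\{p,z\}$ and $e=d[A;\{p\},\{z\}]$. The comparison between $p$ and $z$ is the same for $e$ as for $d$.

If neither outranks the other, then $L(z,p)=L(p,z)$. So there is a permutation $\pi$ of $A$ with $d(z,a)=d(p,\pi a)$ and $d(p,a)=d(z,\pi a)$ for all $a\in A$. Extend $\pi$ by exchanging $p$ and $z$. Since $e$ is constant inside $A$, the extension preserves $e$. It takes $X-z\in T'(e)$ to $X-p=A+z$, which therefore lies in $T'(e)$, a contradiction.

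Otherwise $p$ outranks $z$. For $e$ it also outranks each point of $A$, since $s(p)\ge H$. The first two items of case (1) show that no set other than $A$ claims $p$. If $A$ claimed $p$, then $d(p,a)<d(z,a)$ for all $a\in A$, and so $s(p)<s(z)$, which is false. Thus $p$ is an outlier for $e$ and $A+z\in B^+(e)$, again a contradiction.

\smallskip\noindent
\textbf{Computation.} Let all margins equal $\eta$. Clusters of $B$ satisfy \eqref{eq:sl}, so we find $B(d)$ by testing the fewer than $2n$ single linkage clusters, at cost $O(n^2)$ each. A point $z$ outranking all others, if there is one, survives a knockout pass through $X$ and can then be verified. This takes $O(n)$ comparisons of cost $O(n\log n)$.

It remains to decide whether $z$ is claimed. In the local case, draw an arc $a\to w$ on $X-z$ whenever $\eta\,d(a,w)\le d(a,z)$. A nonempty proper subset claims $z$ exactly when no arc leaves it. So $z$ is unclaimed exactly when this digraph is strongly connected.

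In the global case, for each $a\ne z$ let $K_a$ be the maximal $(d(a,z)/\eta)$-connected subset of $X-z$ containing $a$. If $A$ claims $z$ and $a$ is a point of $A$ farthest from $z$, then $K_a\subseteq A$ and $K_a$ claims $z$ too. It therefore suffices to test the $n-1$ sets $K_a$, at cost $O(n^2)$ each.
\end{proof}

\subsection{Some consequences}
Since $n\ge4$, the two-point clusters of $B^+$ are those of $B$. Different values of a common margin $\eta\in(0,1]$ therefore give different methods, and we have a continuum of maximal methods of cost $O(n^3)$. The proof also determines the total number of maximal methods.

\begin{corollary}
There are exactly $2^{2^{\aleph_0}}$ maximal admissible methods on $X$. In particular, some of them are not Borel measurable.
\end{corollary}

\begin{proof}
This is the number of all methods, so it is an upper bound. When $s(z)=s(p)$, the proofs of admissibility and maximality use only three facts about outranking. It is asymmetric. It depends only on the pair of vectors $(d(z,A),d(p,A))$, where $A=X\sm\{p,z\}$, up to a common scaling and a common permutation. It is undecided only if $L(z,p)=L(p,z)$.

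For $t>0$, the vectors $(1,1+2t,1,\dots,1)$ and $(1+t,1+t,1,\dots,1)$ of length $n-2$ have equal sums, and different $t$ give inequivalent unordered pairs. Reversing the decision for an arbitrary set of values of $t$ preserves the three facts. By case (3), the winner is the outlier of the corresponding test space, so different sets give different maximal methods. Only $2^{\aleph_0}$ methods are Borel measurable.
\end{proof}

Kuroda et al.\ also consider admissible methods which are \emph{exact on ultrametrics}: when $d$ is an ultrametric, the output is precisely its family of closed balls. A small change gives a maximal element of this class.

\begin{corollary}
Let all margins equal $1$. Require in addition of an outlier $z$ that $X-z$ be $r$-connected for some $r<\max_{x}d(z,x)$. The resulting method is admissible, exact on ultrametrics, and maximal among the methods with these two properties.
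\end{corollary}

\begin{proof}
The new condition is invariant under scaling and relabeling, and is preserved by $(X-z)$-strengthenings. So the method is admissible. On an ultrametric, the balls are the single linkage clusters and are globally separated, so $B$ reports exactly the balls. The new condition makes the diameter of $X-z$ less than that of $X$, so $X-z$ is a ball too.

The outliers produced in cases (1) and (3) satisfy the new condition, since in those test spaces the value $H$ occurs only on pairs containing $p$. One new case remains: $C=X-z$ splits into nonempty parts $C_1,C_2$ with $r(C_1,C_2)\ge t$, where $t=\max_xd(z,x)$. The ultrametric equal to $\varepsilon$ inside $C_1$ and inside $C_2$, and to $t$ elsewhere, is then a $C$-strengthening of $d$ in which $C$ is not a ball. So no admissible method which is exact on ultrametrics reports $C$ at $d$.
\end{proof}

\section{Nearest point methods}\label{sec:near}

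A \emph{linkage} is a positive function $\ell$ on positive vectors of all lengths which is symmetric, nondecreasing in each coordinate, and homogeneous of degree one. If $u_i<v_i$ for all $i$, then $\beta u\le v$ for some $\beta>1$, and so $\ell(u)<\ell(v)$. Examples are the power means $\ell_q$, $-\infty\le q\le\infty$, which include the minimum, the average and the maximum. We write $\ell(x,A)$ for $\ell(d(x,A))$.

\begin{definition}
The \textbf{nearest point method} $N_\ell$ reports a set $C\ne X$ if
\begin{equation}\label{eq:near}
\min_{p\in C\sm A}\ell(p,A)<\min_{z\notin C}\ell(z,A)\quad\text{for all }\emptyset\ne A\subsetneq C.
\end{equation}
\end{definition}

Imposing a condition on every proper subset is a classical way to obtain nested clusters; see \cite{LS,BB}. By \eqref{eq:sl}, $N_{\min}$ is single linkage. The definition does not proceed by merging, so $N_{\ell_1}$ and $N_{\max}$ should not be confused with agglomerative average and complete linkage, which are not admissible \cite{KDGT}.

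\begin{theorem}\label{thm:nearest}
For every linkage $\ell$, the method $N_\ell$ is admissible and refines Apresjan's hierarchy. If $T'$ is an admissible refinement of $N_\ell$, then every $C\in T'(d)$ other than $X$ satisfies \eqref{eq:near} with $\le$ in place of $<$. Consequently, all maximal refinements of $N_\ell$ coincide with $N_\ell$ outside one set of dissimilarities of Lebesgue measure zero.
\end{theorem}

\begin{proof}
Suppose that $C,C'\in N_\ell(d)$ cross, and let $A=C\cap C'$. A point $x\notin A$ minimizing $\ell(x,A)$ lies in both $C$ and $C'$, which is absurd. So $N_\ell(d)$ is a hierarchy. The invariance properties are clear. Under a strengthening for any partition with block $C$, the left side of \eqref{eq:near} cannot increase and the right side cannot decrease, which gives consistency. If $C$ is an Apresjan cluster, then $d(p,A)$ is smaller than $d(z,A)$ in every coordinate, so $C\in N_\ell(d)$. Richness follows.

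Let $C\in T'(d)$. Suppose there are $\emptyset\ne A\subsetneq C$ and $z\notin C$ with $\ell(z,A)<\ell(p,A)$ for all $p\in C\sm A$. Put $e=d[A;C\sm A,\{z\}]$. We check \eqref{eq:near} for $e$, the set $A+z$, and each nonempty $A'\subsetneq A+z$.

If $A'=A$, then $z$ is nearer than the points of $C\sm A$ by assumption. It is nearer than all remaining points because their dissimilarities to $A$ all equal $H$. If $A'\ne A$, there is a point $a\in A\sm A'$. The vector $e(a,A')$ equals $\varepsilon$ on $A'\cap A$, and is less than $H$ at $z$ if $z\in A'$. For $w\notin A+z$, the vector $e(w,A')$ exceeds $\varepsilon$ on $A'\cap A$, and equals $H$ at $z$ if $z\in A'$. So $a$ is nearer than $w$. Thus $A+z\in N_\ell(e)$, contradicting Lemma \ref{lem:test}.

It follows that $T'(d)=N_\ell(d)$ unless $\ell(p,A)=\ell(z,A)$ for some $A$ and distinct $p,z\notin A$. A linkage is continuous, by monotonicity and homogeneity. For fixed $d(p,A)$, the equation has exactly one solution $d(z,A)$ on each ray from the origin. So each of these finitely many equations defines a null set.
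\end{proof}

\begin{remark}[Stable clusters]
For $0<q<\infty$, Kuroda et al.\ apply the stable cluster method of \cite{BB} to $d^q$. If $C$ is such a cluster, $\emptyset\ne A\subsetneq C$ and $z\notin C$, then by definition the average of
$$\min\{d(a,z),d(p,z)\}^q-d(a,p)^q$$
over $a\in A$ and $p\in C\sm A$ is positive. Hence $\ell_q(z,A)^q$ exceeds the average of $\ell_q(p,A)^q$, and $C\in N_{\ell_q}(d)$. Theorem \ref{thm:nearest} thus identifies, almost everywhere, a maximal refinement of each of these methods.
\end{remark}

\begin{remark}[Computing $N_{\max}$]
Starting from a point $x$, repeatedly add a point nearest to the current set. Every cluster containing $x$ occurs along the way, so there are at most $n^2$ candidates. Suppose that $A$ and $z$ violate \eqref{eq:near} for $C$ and $\ell=\max$, and let $A^+=\{c\in C:d(c,z)\le\ell(z,A)\}$. If $A^+\ne C$, then $A^+$ also violates \eqref{eq:near}. If $A^+=C$, then $C-p$ does, for any $p\in C\sm A$. So $O(n^2)$ subsets suffice to test a candidate, and $N_{\max}$ is computable in polynomial time.
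\end{remark}

\section{The case of single linkage}\label{sec:sl}

We now decide the ties in \eqref{eq:sl}. In this section the method is defined on all finite ground sets at once. We will use the following observation several times.

\begin{lemma}\label{lem:conn}
Suppose that $C\ne X$ satisfies \eqref{eq:sl} with $\le$ in place of $<$, and that $r(C,X\sm C)\le r$. Then $C$ is $r$-connected.
\end{lemma}

\begin{proof}
Let $A$ be a maximal $r$-connected subset of $C$ with $r(A,X\sm C)\le r$. If $A\ne C$, then $r(A,C\sm A)>r$, contrary to the hypothesis.
\end{proof}

\subsection{Contests}
Let $A$ and $S$ be disjoint nonempty sets. Put
$$\lambda(A,S)=\min_{x\in S}\Big(\min_{a\in A}d(x,a),\ \max_{a\in A}d(x,a)\Big),$$
a pair whose first coordinate is $r(A,S)$. Let $S_A$ be the set of points of $S$ reached from $A$ by chains in $A\cup S$ with steps at most $r(A,S)$. The \emph{key} of $S$ at $A$ is
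$$\kappa(A,S)=\big(\lambda(A,S),\,-|S_A|\big).$$

Smaller keys will win. For equal keys we need a finer invariant. For each $m,k\ge1$ fix disjoint sets $A_0,Q_0$ of sizes $m$ and $k$. An \emph{$r$-branch of size $k$} is a positive function $y$ on the pairs in $A_0\cup Q_0$ not contained in $A_0$, such that $r(A_0,Q_0)=r$ and every point of $Q_0$ is reached from $A_0$ by steps at most $r$.

Given bijections $\alpha:A_0\to A$ and $Q_0\to S_A$, the dissimilarity $d$ induces an $r(A,S)$-branch $y$. In \S\ref{sec:branches} we attach to $y$ a set of branches $R(y)$, and we order these sets linearly. The set $R(y)$ will not depend on the second bijection, and we denote it by $R_\alpha(S)$.

\begin{definition}
Let $A,S,S'$ be disjoint and nonempty. We say that $S$ \textbf{beats} $S'$ at $A$ if $\kappa(A,S)<\kappa(A,S')$, or if the keys are equal and
\begin{equation}\label{eq:tie}
\min_\alpha\big(R_\alpha(S),R_\alpha(S')\big)<\min_\alpha\big(R_\alpha(S'),R_\alpha(S)\big).
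\end{equation}
We let $\SL^+$ report a set $C\ne X$ if $C\sm A$ beats $X\sm C$ at $A$ for all $\emptyset\ne A\subsetneq C$.
\end{definition}

By \eqref{eq:sl} we have $\SL(d)\subseteq\SL^+(d)$, with equality when the values of $d$ are distinct. Every $C\ne X$ in $\SL^+(d)$ satisfies \eqref{eq:sl} with $\le$.

\begin{example}
On $\{a,b,p,z\}$ let
$$d(a,b)=1,\quad d(a,p)=d(a,z)=2,\quad d(b,p)=3,\quad d(b,z)=4,\quad d(p,z)=5.$$
Single linkage attaches $p$ and $z$ to $\{a,b\}$ at the same time. The keys alone show that $\SL^+$ also reports $\{a,b,p\}$.
\end{example}

\subsection{Comparing branches}\label{sec:branches}
We cannot compare branches simply by their entries. Consistency allows the dissimilarities inside a cluster disjoint from $C$ to be lowered, and this must not affect $C$. We therefore compare the sets of branches obtainable by such changes. The definitions and the two lemmas of this subsection proceed together by induction on the size $k$.

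A \emph{setting} for an $r$-branch $y$ of size $k$ is a dissimilarity on a finite set $Y$, with disjoint subsets $A,P,Q$, such that
\begin{itemize}
\item $(A,Q)$ is identified with $(A_0,Q_0)$, and the dissimilarity extends $y$;
\item $|P|=k$, and $A\cup P$ is $r$-connected.
\end{itemize}
The setting is \emph{isolated} if all dissimilarities between $Q$ and $Y\sm(A\cup Q)$ exceed $r$. Isolated settings exist: take $Y=A\cup P\cup Q$, with value $r$ inside $A\cup P$ and $2r$ between $P$ and $Q$.

Deciding whether $\SL^+$ reports a set $D\subseteq Q$ involves \eqref{eq:tie} only for branches of size less than $|D|\le k$. So this is already defined.

\begin{lemma}\label{lem:closed}
Whether $\SL^+$ reports $D\subseteq Q$ is the same in all isolated settings for $y$.
\end{lemma}

\begin{proof}
A chain from $A$ to $D$ shows that $r(D,Y\sm D)\le r$. If $D$ is not $r$-connected, it is never reported, by Lemma \ref{lem:conn}. So let $D$ be $r$-connected and let $\emptyset\ne A'\subsetneq D$. Then $r'=r(A',D\sm A')\le r$. All points within $r$ of $A'$ lie in $A\cup Q$, so $y$ determines the comparison of $\lambda(A',D\sm A')$ with $\lambda(A',Y\sm D)$.

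Suppose these are equal, and put $Z=(Y\sm D)_{A'}$. A step of at most $r'$ can leave $Q$ only by entering $A$, so $y$ determines whether $Z\subseteq Q$. If so, $y$ determines $Z$ and both branches, and hence the outcome. If not, then some step of at most $r'$ joins $Q$ to a point of $A\cap Z$. This forces $r'=r$, and $Z$ contains the $r$-connected set $A\cup P$. Then $|Z|>k>|D\sm A'|$, and $D\sm A'$ loses.
\end{proof}

We call $D$ \emph{closed} in $y$ if it is reported in the isolated settings.

\begin{definition}
The set $R(y)$ consists of the $r$-branches obtained from $y$ by finitely many of the following \textbf{moves}, each of which must produce an $r$-branch:
\begin{enumerate}
\item raise some entries;
\item lower some entries inside a set which is closed in the current branch;
\item permute $Q_0$.
\end{enumerate}
\end{definition}

A finite set $V\subset(0,\infty)$ divides $(0,\infty)$ into the points of $V$ and the complementary open intervals. A \emph{$V$-cell} is a product of such pieces, one for each coordinate of a branch.

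\begin{lemma}\label{lem:cells}
If $\varphi$ is an increasing bijection of $(0,\infty)$ and $\pi$ is a permutation of $A_0$, then $R(\varphi y)=\varphi R(y)$ and $R(\pi y)=\pi R(y)$. If $V$ contains the entries of $y$, then $R(y)$ is a union of $V$-cells.
\end{lemma}

\begin{proof}
Comparisons of keys are invariant under $\varphi$ and under relabeling. By induction, so is \eqref{eq:tie} for branches of size less than $k$. Both operations carry isolated settings to isolated settings, so they preserve closed sets and moves. This proves the first statement.

Let $y'\in R(y)$, and let $y''$ lie in the same cell. Since $r\in V$, $y''$ is an $r$-branch. Choose $\varphi$ fixing $V$ pointwise with $\varphi y'\le y''$, by moving the entries of $y'$ close to the left ends of their intervals. Then $\varphi y'\in R(\varphi y)=R(y)$, and move (1) gives $y''\in R(y)$.
\end{proof}

Fix an order of the coordinates, and order the $V$-cells lexicographically. Given $R(y)\ne R(y')$, choose $V$ containing the entries of both branches. We declare $R(y)<R(y')$ if the first cell of the symmetric difference lies in $R(y)$. If $V$ is enlarged, the new first cell lies inside the old one, so the choice of $V$ does not matter. For a common $V$ this is a lexicographic comparison of indicator vectors, so it is a linear order, and
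\begin{equation}\label{eq:incl}
R(y)\supsetneq R(y')\ \Longrightarrow\ R(y)<R(y').
\end{equation}
The order is invariant under $\varphi$. Since \eqref{eq:tie} minimizes over all $\alpha$, it is invariant under $\varphi$ and relabeling for branches of size $k$. This completes the induction.

\begin{remark}
Whether a move leads from $y'$ to $y''$ depends only on the relative order of their entries. There are finitely many orderings of the entries of a branch together with $V$, and two branches with the same ordering differ by some $\varphi$ fixing $V$. So $R(y)$ is found by a search in a finite graph, and $\SL^+$ is computed by a terminating algorithm which only compares dissimilarities.
\end{remark}

\subsection{A maximal refinement}

\begin{lemma}\label{lem:mono}
Suppose that $S$ beats $S'$ at $A$. This remains true if we enlarge $S$, shrink $S'$, lower dissimilarities within $S$ or between $A$ and $S$, and raise dissimilarities within $S'$ or between $A$ and $S'$, provided the sets stay disjoint and nonempty. No other dissimilarities affect the outcome.
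\end{lemma}

\begin{proof}
The last statement is clear from the definitions. The changes cannot increase $\lambda(A,S)$, and if they preserve it they can only enlarge $S_A$. So $\kappa(A,S)$ cannot increase. If it is unchanged, then $S_A$ is unchanged and the old branch is obtained from the new one by move (1), so each $R_\alpha(S)$ can only grow. The opposite statements hold for $S'$.

We are done unless the two keys are equal both before and after the changes. In that case \eqref{eq:tie} gives $\min_\alpha R_\alpha(S)\le\min_\alpha R_\alpha(S')$ beforehand. If none of these sets changes, \eqref{eq:tie} still holds. If $R_\alpha(S)$ grows strictly for one $\alpha$, it does so for all $\alpha$ by Lemma \ref{lem:cells}, and its minimum strictly decreases by \eqref{eq:incl}. Likewise, if some $R_\alpha(S')$ shrinks, its minimum strictly increases. Either way the inequality between the minima becomes strict, which implies \eqref{eq:tie}.
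\end{proof}

\begin{theorem}\label{thm:sl}
The method $\SL^+$ is admissible and maximal. It refines single linkage, agrees with it whenever the values of $d$ are distinct, and depends only on the relative order of those values.
\end{theorem}

\begin{proof}
The second sentence has been proved, as have the invariance properties. Richness is inherited from $\SL$.

\smallskip\noindent
\textbf{The output is a hierarchy.} Suppose that $C,C'\in\SL^+(d)$ cross, and let $A=C\cap C'$. The set $C\sm A$ beats $X\sm C$ at $A$, so by Lemma \ref{lem:mono} it beats $C'\sm A$. By symmetry $C'\sm A$ beats $C\sm A$, which is impossible.

\smallskip\noindent
\textbf{Consistency.} By Lemma \ref{lem:mono}, a cluster $C$ survives every $C$-strengthening. In particular, a set $D\subseteq Q$ reported in any setting is closed, since a $D$-strengthening makes the setting isolated.

A strengthening for a partition can be carried out by lowering dissimilarities in one block at a time, and then raising those between blocks. So it remains to show that if $C,D\in\SL^+(d)$ are disjoint, lowering dissimilarities inside $D$ preserves $C$.

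Fix $\emptyset\ne A\subsetneq C$, and put $P=C\sm A$ and $S=X\sm C$. The change affects neither $\lambda(A,P)$ nor $\lambda(A,S)$, so we may assume these are equal. Let $r=r(A,S)$ and $Q=S_A$. By Lemma \ref{lem:conn}, $C$ is $r$-connected, so $P_A=P$.

If $D$ misses $Q$, then no step of at most $r$ joins $A\cup Q$ to $D$, and neither $Q$ nor its branch changes. If $D$ meets $Q$, then $r(D,X\sm D)\le r$. By Lemma \ref{lem:conn}, $D$ is $r$-connected, so $D\subseteq Q$. Again $Q$ does not change, and neither do the keys. If the keys are equal, then $|P|=|Q|$ and $d$ is a setting for the branch on $(A,Q)$. Hence $D$ is closed in that branch. The change is then a move of type (2), which a move of type (1) undoes. So the sets $R_\alpha(S)$ are unchanged. In every case $P$ still beats $S$.

\smallskip\noindent
\textbf{Maximality.} Suppose that $T'$ is admissible, $\SL^+\sqsubseteq T'$, and $C\in T'(d)\sm\SL^+(d)$. Choose $A$ such that $P=C\sm A$ does not beat $S=X\sm C$ at $A$. Put $r=r(A,S)$, so that $r\le r(A,P)$. Let $Q=S_A$, $E=A\cup Q$ and $e=d[A;P,Q]$.

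\smallskip\noindent
(1) \emph{Assume that $S$ beats $P$.} We show that $E\in\SL^+(e)$, contradicting Lemma \ref{lem:test}. Let $\emptyset\ne A'\subsetneq E$.
\begin{itemize}
\item Let $A'=A$. The key and branch of $Q$ for $e$ are those of $S$ for $d$. The key and branch of $X\sm E$ for $e$ are those of $P$ for $d$, since the points of $S\sm Q$ are at dissimilarity $H$ from all others. So $Q$ beats $X\sm E$.
\item If $A'$ meets $A$ without containing it, then $r(A',E\sm A')=\varepsilon<r(A',X\sm E)$.
\item If $A'\subseteq Q$, then $r(A',E\sm A')<H=r(A',X\sm E)$.
\item Let $A'\supsetneq A$. Some point of $Q\sm A'$ is within $r$ of $A'$, and all its dissimilarities to $A'$ are less than $H$. Each point outside $E$ has least dissimilarity at least $r$ to $A'$, and greatest dissimilarity $H$. So $\lambda(A',E\sm A')<\lambda(A',X\sm E)$.
\end{itemize}

\noindent
(2) \emph{Assume that neither set beats the other.} Since $T'$ refines $\SL=N_{\min}$, Theorem \ref{thm:nearest} and Lemma \ref{lem:conn} show that $C$ is $r$-connected. The keys are equal, so $P_A=P$ and $|P|=|Q|$. The two sides of \eqref{eq:tie} are equal as well, so there are $\alpha,\alpha'$ with
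$$R_\alpha(P)=R_{\alpha'}(S),\qquad R_\alpha(S)=R_{\alpha'}(P).$$
Identify $A$ with $A_0$ by $\alpha$, and fix identifications of $P$ and of $Q$ with $Q_0$. Let $y_P$ and $y_Q$ be the branches induced by $d$. For a suitable permutation $\pi$ of $A_0$, the equations become
\begin{equation}\label{eq:swap}
R(y_P)=R(\pi y_Q),\qquad R(y_Q)=R(\pi y_P).
\end{equation}

For $r$-branches $y,y'$, let $[y,y']$ be the dissimilarity given by $y$ on $(A,P)$, by $y'$ on $(A,Q)$, by $\varepsilon$ inside $A$, and by $H$ elsewhere. Then $e=[y_P,y_Q]$, and $C\in T'(e)$ by Lemma \ref{lem:test}.

If $C\in T'([y,y'])$, this remains true after any move on $y'$. Indeed, move (1) is a $C$-strengthening, and move (3) is a relabeling which fixes $C$. For move (2), note that $[y,y']$ is an isolated setting for $y'$. A closed set $D\subseteq Q$ is therefore a cluster of $\SL^+$, and hence of $T'$. Consistency for the partition into $C$, $D$ and singletons then preserves $C$. In the same way, moves on $y$ preserve the statement $E\in T'([y,y'])$.

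By \eqref{eq:swap} we have $\pi y_P\in R(y_Q)$, and so $C\in T'([y_P,\pi y_P])$. On the other hand, relabeling $e$ by applying $\pi$ to $A$ and exchanging $P$ with $Q$ gives $E\in T'([\pi y_Q,\pi y_P])$. By \eqref{eq:swap} we have $y_P\in R(\pi y_Q)$, and so $E\in T'([y_P,\pi y_P])$. Since $C$ and $E$ cross, this is a contradiction.
\end{proof}

\section{Discussion}\label{sec:disc}

The maximal methods constructed here differ greatly in how much they report. The method $\SL^+$ gives a full binary tree on almost every input. For a global separation method $B$ with small margins, $B^+$ gives at most one nontrivial cluster unless the data contain a very well separated set. That one cluster, together with consistency, rules out every other addition. So maximality does not by itself guarantee a detailed hierarchy, and any attempt to use it to select a method will need further axioms.

Several questions remain. We do not know whether single linkage has a maximal refinement computable in polynomial time on inputs with ties. For other linkages, Theorem \ref{thm:nearest} determines the maximal refinements only outside a null set. Finally, although there are too many maximal methods to describe each one explicitly, it may be possible to classify them up to agreement almost everywhere.

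\begin{thebibliography}{9}

\bibitem{AB} M. Ackerman and S. Ben-David, \emph{A characterization of linkage-based hierarchical clustering}, J. Mach. Learn. Res. \textbf{17} (2016).

\bibitem{A} Ju. D. Apresjan, \emph{An algorithm for constructing clusters from a distance matrix}, Mashinnyi Perevod i Prikladnaya Lingvistika \textbf{9} (1966), 3--18.

\bibitem{BB} D. Bryant and V. Berry, \emph{A structured family of clustering and tree construction methods}, Adv. in Appl. Math. \textbf{27} (2001), 705--732.

\bibitem{CM10} G. Carlsson and F. M\'emoli, \emph{Characterization, stability and convergence of hierarchical clustering methods}, J. Mach. Learn. Res. \textbf{11} (2010), 1425--1470.

\bibitem{CM13} G. Carlsson and F. M\'emoli, \emph{Classifying clustering schemes}, Found. Comput. Math. \textbf{13} (2013), 221--252.

\bibitem{JS} N. Jardine and R. Sibson, \emph{Mathematical Taxonomy}, Wiley, 1971.

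\bibitem{K} J. Kleinberg, \emph{An impossibility theorem for clustering}, Advances in Neural Information Processing Systems 15, 2002.

\bibitem{KDGT} D. Kuroda, M. Dreveton, M. Grossglauser and P. Thiran, \emph{Hierarchical clustering can jointly satisfy richness, consistency, and scale invariance}, arXiv:2609.11173, 2026.

\bibitem{LS} F. Luccio and M. Sami, \emph{On the decomposition of networks in minimally interconnected subnetworks}, IEEE Trans. Circuit Theory \textbf{16} (1969), 184--188.

\end{thebibliography}

\end{document}
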